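# Sound Play Without Consistency: One-Way Functions and the Limits of the Consistency Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms play games that are too large for a strategy to be written down. Šustr et al. defined when such an algorithm is sound, and showed that global consistency with $\epsilon$-equilibria bounds its worst-case loss. We ask for a converse: can an efficient sound algorithm always be replaced by an efficient consistent one?

Assuming one-way functions secure against polynomial-size circuits, it cannot. We construct zero-sum games in which a polynomial-time algorithm is exactly sound and wins with probability at least $1-1/n$. For algorithms with polynomial time and memory, global consistency can certify only a negligible winning probability, even after unlimited precomputation. The separation also holds with perfect information, with $1/n$-soundness in place of exact soundness.

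Conversely, in efficiently simulable games where the opponent has polynomially bounded influence on the player's observations, replacement with inverse-polynomial loss is always possible if and only if infinitely-often one-way functions do not exist. In an oracle model, we also prove an unconditional tradeoff between search, precomputed data and remembered coin flips that is tight up to logarithmic factors.

## 1 Introduction

Since Kuhn (1953), it has been known that a player with perfect recall loses nothing by using a behavioral strategy. Much of computer game playing relies on this. The analysis of DeepStack and Libratus (Moravčík et al. 2017; Brown and Sandholm 2018) shows that the distributions they compute online are pieces of one approximate equilibrium.

Šustr et al. (2021) turned this style of argument into a framework. An algorithm is *sound* if no opponent can hold it below the game value in repeated play. It is *consistent*, at one of three levels, if its outputs agree with an equilibrium. Strong global consistency with an $\epsilon$-equilibrium implies $\epsilon$-soundness, and global consistency implies the same guarantee in the limit of many matches.

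Without resource limits, Kuhn's theorem supplies a converse: any sound algorithm can be replaced by a consistent one. But resource limits are the reason to play online. We study whether the converse survives them.

We first introduce a game, Witnessed Matching Pennies, built from a function $f$. A sound algorithm for it evaluates $f$ once per match. If $f$ is one-way, *every* efficiently computable behavioral strategy can be made to lose almost surely. This rules out efficient local consistency with exact equilibria (Theorem 6), and efficient global consistency with any useful $\epsilon$ (Theorem 8). The second conclusion extends to perfect information (Theorem 9).

We then show that one-way functions are the exact obstacle in games of *bounded influence* (Theorem 11). This class contains our imperfect information game and the Coordinated Matching Pennies of Šustr et al. For general games we do not obtain an equivalence. There we prove the converse under the stronger hypothesis $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 12).

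Finally, we measure the resource that consistency gives up, which is memory of one's own coin flips. Let $f$ be a random permutation of $N$ points, given as an oracle. An algorithm with $S$ precomputed bits, $b$ bits carried between moves and $T$ queries per move needs
$$(S+2^b)\,T=\tilde\Omega(N)$$
to secure a constant reward, and this is tight up to logarithmic factors (Theorem 14). For a globally consistent algorithm, all memory counts toward $S$ rather than $b$.

## 2 Background

We consider finite two-player zero-sum games with perfect recall. The algorithm plays for player 1, whose utility $u$ lies in $[0,1]$. At each of her decision states $s$ she has two actions, Heads ($1$) and Tails ($0$). Larger actions can be spelled bit by bit.

A **behavioral strategy** $\sigma$ gives the probability $\sigma(s)$ of Heads. Its **guarantee** is $g(\sigma)=\min_\tau u(\sigma,\tau)$, and the **game value** is $u^*=\max_\sigma g(\sigma)$. We call $\sigma$ an **$\epsilon$-equilibrium** if $g(\sigma)\ge u^*-\epsilon$. Let $\Pr_{\sigma,\tau}[s]$ be the probability of visiting $s$. Coupling two matches until their first different action gives
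$$|u(\sigma,\tau)-u(\sigma',\tau)|\le\sum_s \Pr\nolimits_{\sigma,\tau}[s]\,|\sigma(s)-\sigma'(s)|.\tag{1}$$

An **online algorithm** $\Omega$ maps an information state and an internal state $\theta$ to an action distribution and a new internal state. It is **$(k,\epsilon)$-sound** if, for all $k'\ge k$ and all opponents, its expected average reward over $k'$ matches is at least $u^*-\epsilon$. It is **$\epsilon$-sound** if this holds with $k=1$, and **sound** if also $\epsilon=0$.

Following Šustr et al., $\Omega$ is

- **locally consistent** with $\epsilon$-equilibria if each single output agrees with some $\epsilon$-equilibrium;
- **globally consistent** if, for each sequence of matches, one $\epsilon$-equilibrium agrees with all outputs along that sequence;
- **strongly globally consistent** if one $\epsilon$-equilibrium agrees with all outputs along all sequences.

An algorithm may toss coins during play. Soundness averages over these coins, while consistency concerns the actual outputs and must hold for each outcome. Our lower bounds use consistency from only one initial state $\theta_0$.

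A polynomial-time function $f:\{0,1\}^n\to\{0,1\}^{m(n)}$ is **one-way** if the following holds for every polynomial $p$ and every polynomial-size family of randomized circuits. For all large $n$, the circuit finds a preimage of $f(x)$, for uniform $x$, with probability below $1/p(n)$. The function is **infinitely-often one-way** if "all large $n$" is replaced by "infinitely many $n$". A quantity is **negligible** if it is eventually below $1/p(n)$ for every polynomial $p$.

## 3 Efficient Online Algorithms

### Online Settings

A family of games $(G_n)$ is **efficient** if matches have polynomial length, states, actions and observations have polynomial-length encodings, and each step can be simulated in probabilistic polynomial time.

**Definition 1.** An online algorithm is **polynomial-size** if its state has $\mathrm{poly}(n)$ bits and each move takes $\mathrm{poly}(n)$ time and outputs a rational probability. Its initial state may be arbitrary. It is **efficient** if the initial state is also produced in probabilistic polynomial time.

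A polynomial-size algorithm may thus contain a blueprint or a network that took unlimited time to compute. We call it **stateless** if it tosses no coins and never changes its fixed initial state.

### Witnessed Matching Pennies

Let $f:\{0,1\}^n\to\{0,1\}^m$, $N=2^n$ and $L=m+n$. Let $K$ be a power of two with $2\le K\le N$. The $N$ strings $(f(x),x)\in\{0,1\}^L$ are the **valid words**.

**Definition 2.** In the game $\mathrm{WMP}(f,K)$, the opponent starts with $N/K$ pennies. Each of $L$ rounds has three steps.

1. The opponent secretly chooses how many of his remaining pennies show Heads. The others show Tails.
2. Player 1 publicly calls Heads or Tails.
3. The pennies that differ from her call are removed, out of her sight.

Her calls form a word $(y,x)$. At the end $f(x)$ is announced. She receives $1$ if the word is valid and no penny remains, and $0$ otherwise.

The algorithm `PlayWitness` draws a uniform $x$ at the start of each match, stores $(f(x),x)$, and calls its bits in order.

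**Lemma 3.** The game value is $1-1/K$. A strategy is an exact equilibrium if and only if its word is uniform on the valid words. In particular, `PlayWitness` is sound.

*Proof.* Player 1 observes only her own calls, so her strategy amounts to a distribution $P$ on words. A pure strategy of the opponent determines how many pennies survive each word. These numbers sum to $N/K$, and every nonnegative integer assignment with this sum can be realized.

A best response therefore covers the $N/K$ likeliest valid words. The guarantee of $P$ is the total probability of the other valid words. It is at most $1-1/K$, with equality exactly for the uniform distribution on valid words. ∎

The next lemma applies to all strategies, however far from equilibrium. Let $\mu(y)=|f^{-1}(y)|/N$. For a distribution $P$ on words, let $P(y)$ be the probability of the prefix $y$. Let $v(y)$ be the conditional probability that $y$ is completed to a valid word, with $v(y)=0$ if $P(y)=0$.

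**Lemma 4.** If $P$ has guarantee $w$, then $\sum_y\mu(y)v(y)\ge w^2/K$.

*Proof.* Consider the best response above. An uncovered valid word has probability at most $K/N$, because $N/K$ other words are at least as likely. The uncovered valid words with prefix $y$ therefore have total probability at most $K\mu(y)$. Their total is also at most $P(y)v(y)$. Bounding the minimum by the geometric mean and using Cauchy–Schwarz,
$$w\le\sum_y\sqrt{P(y)}\sqrt{K\mu(y)v(y)}\le\Big(K\sum_y\mu(y)v(y)\Big)^{1/2}.\qquad∎$$

For a polynomial-time $f$ and $n\ge2$, let $G_n^f$ be this game with $K$ the least power of two that is at least $n$. The family is efficient, since the opponent's action is a number written in binary. Its value is at least $1-1/n$.

### Snapshots

An internal state $\theta$ defines a behavioral strategy $\sigma_\theta$, which we call a **snapshot**. To compute $\sigma_\theta(s)$, start $\Omega$ in state $\theta$ with its coins fixed to zero. Feed it the predecessors of $s$ in order, and then $s$.

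**Corollary 5.** Let $f$ be one-way and let $\Omega$ be polynomial-size. For any states $\theta_n$ of $\Omega$, the guarantee of $\sigma_{\theta_n}$ in $G_n^f$ is negligible.

*Proof.* Hardwire $\theta_n$ into a circuit. On input $y$, the circuit treats $y$ as the first $m$ calls and samples the other $n$ calls from $\sigma_{\theta_n}$, with total sampling error at most $2^{-n}$. By Lemma 4, it inverts $f$ with probability at least $g(\sigma_{\theta_n})^2/(2n)-2^{-n}$. ∎

## 4 Relating Soundness and Consistency

### Local Consistency

Local consistency is too weak to imply soundness. It can nevertheless be harder to achieve.

**Theorem 6.** If $f$ is one-way, a polynomial-size algorithm is locally consistent with exact equilibria of $G_n^f$ for only finitely many $n$.

*Proof.* By Lemma 3, all exact equilibria agree at every proper prefix of a valid word. Local consistency forces $\sigma_{\theta_0}$ to agree with them there. Hence $g(\sigma_{\theta_0})=u^*\ge1/2$, and Corollary 5 applies. ∎

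Some restriction on $\epsilon$ is necessary. If $f$ is a permutation, calling uniformly at random is locally consistent with $2^{-n}$-equilibria. Its first $n$ outputs are correct, and the equilibrium reaches each later state with probability at most $2^{-n}$.

### Global Consistency

A globally consistent algorithm may postpone its choice of equilibrium for exponentially many matches. Once the choice is made, however, it is encoded in the algorithm's memory.

**Lemma 7.** If $\Omega$ is globally consistent with $\epsilon$-equilibria, then $g(\sigma_\theta)\ge u^*-\epsilon$ for some reachable state $\theta$.

*Proof.* Fix the coins to zero. Call a sequence of matches feasible if $\Omega$ gives positive probability to each action of player 1 in it. Take a feasible sequence whose set $V$ of visited decision states is maximal. Let $\theta$ be the state after it, and let $\sigma$ be an $\epsilon$-equilibrium that agrees with its outputs.

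Append any match that is possible under $\sigma_\theta$. The longer sequence is feasible, so the new match stays inside $V$. Global consistency of the longer sequence forces the new outputs to equal the earlier ones. Thus $\sigma_\theta=\sigma$ at every state that $\sigma_\theta$ can reach, and the two strategies have the same guarantee. ∎

**Theorem 8.** Let $f$ be one-way. In $G_n^f$, `PlayWitness` is efficient and sound, and $u^*\ge1-1/n$. If a polynomial-size algorithm is globally consistent with $\epsilon(n)$-equilibria of $G_n^f$, then
$$\epsilon(n)\ge u^*-\mathrm{negl}(n).$$

*Proof.* Combine Lemma 3, Lemma 7 and Corollary 5. ∎

Every strategy is a $u^*$-equilibrium, so the bound is optimal up to the negligible term. It applies in particular to strongly globally consistent algorithms. Consistency for a single outcome of the coins would suffice, since the coins of one match can be hardwired along with $\theta$.

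Šustr et al. show that consistency is better behaved under perfect information. Our separation persists there. Let $\bar G_n^f$ be the variant of $G_n^f$ in which player 1 sees the pennies before each call. This is a perfect information game without chance moves.

**Theorem 9.** Let $f$ be one-way. The game $\bar G_n^f$ has value $1$, and `PlayWitness` is $1/n$-sound in it. If a polynomial-size algorithm is globally consistent with $\epsilon(n)$-equilibria of $\bar G_n^f$, then $\epsilon(n)\ge1-\mathrm{negl}(n)$.

The new difficulty is that her call can react to the pennies. The opponent answers by solving a one-dimensional fixed-point problem in each round. This proof and the other omitted proofs are in the Appendix.

### Strong Global Consistency

We now show that, without one-way functions, sound algorithms for a broad class of games can be moved to the top of the hierarchy.

**Definition 10.** An efficient family has **bounded influence** if there are a polynomial $C$ and an efficient opponent $\tau_0$ such that
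$$\Pr\nolimits_{\sigma,\tau}[s]\le C(n)\Pr\nolimits_{\sigma,\tau_0}[s]$$
for all strategies $\sigma,\tau$ and all decision states $s$ of player 1.

We can take $C=1$ when the opponent's actions do not affect what she sees before acting, as in $G_n^f$. The condition also holds when he makes $O(\log n)$ binary decisions, with $\tau_0$ uniform. It places no limit on what chance reveals or on what the opponent observes.

**Theorem 11.** The following are equivalent.

1. Infinitely-often one-way functions do not exist.
2. For every family of bounded influence, every efficient $\epsilon$-sound algorithm for it and every polynomial $p$, some stateless polynomial-size algorithm is strongly globally consistent with an $(\epsilon+1/p(n))$-equilibrium for all large $n$.
3. Every family of bounded influence with an efficient sound algorithm has a polynomial-size algorithm that is globally consistent with $\frac12$-equilibria for all large $n$.

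The stateless algorithm reconstructs coin flips that could have produced the current information state, and averages the actions they prescribe. Bounded influence stops the opponent from steering play to the rare states where reconstruction fails. Under a stronger hypothesis there are no such states.

**Theorem 12.** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, statement 2 holds for all efficient families.

An unconditional version of Theorem 8 or Theorem 9 would therefore prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## 5 Relating Soundness and Memory

One could relax consistency by averaging the outputs over the algorithm's coins, as Šustr et al. do when they define tabularization. `PlayWitness` is consistent in that sense. Corollary 5 then says that neither its averaged strategy nor any useful substitute can be evaluated efficiently. We now state the obstacle without referring to consistency.

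An **$(S,b,T)$-algorithm** has a fixed read-only blueprint of $S$ bits and a private register of $b$ bits. At each move it sees the whole information state, may toss fresh coins, and spends at most $T\ge1$ units of work. Only the register carries anything else from one move to the next.

**Theorem 13.** Let $f$ be one-way, let work be running time, and let $S,T=\mathrm{poly}(n)$ and $b=O(\log n)$. Against every $(S,b,T)$-algorithm for $G_n^f$, some opponent holds the expected reward of all matches below a negligible bound.

*Proof.* Let $v_\rho(y)$ be the probability that the algorithm, started after the calls $y$ with register $\rho$, completes a valid word. Put
$$\alpha=\sum_y\mu(y)\max_\rho v_\rho(y).$$
In any match, $v(y)$ is zero or an average of the numbers $v_\rho(y)$. Let the opponent best-respond in each match to the distribution of that match's word. By Lemma 4,
$$\text{the expected reward of every match is at most }\sqrt{K\alpha}.\tag{2}$$
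A circuit can try all $2^b$ registers and check the results with $f$. It inverts $f$ with probability at least $\alpha-2^{-n}$, so $\alpha$ is negligible. ∎

In an oracle model we need no assumption. Let $f$ be a permutation of $\{0,1\}^n$, and let work be the number of queries to $f$. A call to the game's simulator costs at most one query, and a query costs one simulated match. The program is independent of $f$, but the blueprint or initial state may depend on $f$ arbitrarily.

**Theorem 14.** Consider $\mathrm{WMP}(f,K)$, and let $w=u^*-\epsilon>0$.

1. If an $(S,b,T)$-algorithm is $(k,\epsilon)$-sound for some $k$ for at least half of all permutations, then
$$(S+2^b)\,T\ge\frac{w^2N}{18nK}.$$
2. If an algorithm with $S$ bits of read-write state and $T\ge1$ queries per move is globally consistent with $\epsilon$-equilibria for at least half of all permutations, the same bound holds with $b=0$.
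3. For each $0\le b\le n$, there is a $(0,b,N/2^b)$-algorithm that is sound for every permutation.
4. For each $1\le T\le N$, there is a stateless algorithm with $O(nN/T)$ bits and $2T$ queries per move that is strongly globally consistent with an exact equilibrium for every permutation.

Take $K=2$, constant $w$ and $T=\mathrm{poly}(n)$. With a polynomial blueprint, $n-O(\log n)$ register bits are necessary and $n$ suffice. Global consistency requires $2^n/\mathrm{poly}(n)$ bits.

## 6 Related Literature

The hierarchy is due to Šustr et al. (2021) and is also presented by Schmid (2021). Šustr et al. give a sound algorithm whose distribution of matches differs from that of every fixed equilibrium. All strategies are optimal in their example, so a consistent replacement is immediate. We know of no earlier lower bound on the cost of such a replacement.

It is a familiar idea in cryptography that a party must remember its coins, for instance to open a commitment. Halpern, Pass and Seeman (2016) build this ability into their model of computational games. In practice, Single Deep CFR (Steinberger 2019) and ReBeL (Brown et al. 2020) can play from a randomly selected iterate.

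The closest separations concern distributions. Ben-David et al. (1992) use one-way functions to obtain a samplable distribution that no efficiently computable distribution dominates, and Lemma 4 is in that spirit. Lin et al. (2021) separate autoregressive from latent-variable models. Revealing $f(x)$ bit by bit and then $x$ is the construction behind inaccessible entropy and its application to statistically hiding commitments (Haitner et al. 2009).

A game needs more than one hard distribution, because the player may switch to an easier strategy. If the opponent has only $2^{\mathrm{poly}(n)}$ pure strategies, there are approximate equilibria of polynomial support (Althöfer 1994; Lipton and Young 1994). The pile of pennies rules out such substitutes. In the proof of Theorem 9, mixing two adjacent choices is borrowed from calibrated forecasting (Foster 1999).

Our converse uses the inverters of Impagliazzo and Luby (1989) for prediction, as Impagliazzo and Levin (1990) do, and fixes coins by the argument of Adleman (1978). Budinich and Fortnow (2011) and Hubáček, Naor and Ullman (2015) relate one-way functions to low-randomness equilibria of repeated games. There, hardness protects a player from a bounded opponent. Here it obstructs the player, and the equilibria are the classical ones.

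The tradeoff $ST=\tilde\Theta(N)$ for inverting permutations is due to Hellman (1980) and Yao (1990); see also De, Trevisan and Tulsiani (2010). We adapt the multi-instance proof technique, used for example by Chung et al. (2020), to obtain the additive term $2^b$.

## 7 Conclusion

If one-way functions exist, the implication from consistency to soundness has no efficient converse, even approximately. A player with perfect recall of the game may still need to recall her own coins. A framework that covers all efficient sound algorithms must then let the reference strategy depend on a private seed.

For games of bounded influence, infinitely-often one-way functions are the only obstacle. The exact assumption needed for general games remains open. Our games were constructed for the separation, and we make no claim that it occurs in poker.

## Appendix: Proofs of Theorems

### Proof of Theorem 9

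Initially there are more valid completions than pennies. Each round splits both numbers between the two calls, so some call preserves the strict inequality. Making such calls ends with a valid word and no penny. Hence $u^*=1$.

A pure strategy of the opponent still covers at most $N/K$ words, and `PlayWitness` ignores the pennies. It therefore wins each match with probability at least $1-1/K$.

By Lemma 7, it remains to show that every snapshot $\sigma$ of a polynomial-size algorithm has negligible guarantee.

*The opponent.* Suppose $c\ge1$ pennies remain after a history $h$ of complete rounds. Let $\sigma(h,t)$ be the probability of calling Heads when $t$ pennies show Heads, and put
$$d(t)=\sigma(h,t)-t/c.$$
Since $d(0)\ge0\ge d(c)$, binary search finds $j$ with $d(j)\ge0\ge d(j+1)$ using $O(n)$ evaluations of $\sigma$. The opponent $\tau$ randomizes over $t\in\{j,j+1\}$ so that $\mathbb E[d(t)]=0$. When $c=0$ he plays $t=0$.

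Let $q_a(h)$ be the resulting probability of the call $a$, averaged over $t$. Then $\mathbb E[t]=c\,q_1(h)$, so $|t-c\,q_1(h)|\le1$. At least $c\,q_a(h)-1$ pennies therefore survive the call $a$.

Let $P$ be the distribution of matches under $(\sigma,\tau)$. For a history $z=(t_1,a_1,\dots,t_\ell,a_\ell)$ of positive probability, with prefixes $h_i$, factor
$$P(z)=Q(z)R(z),\qquad Q(z)=\prod_{i}q_{a_i}(h_{i-1}),\qquad R(z)=\prod_iP(t_i\mid h_{i-1},a_i).$$
By induction, at least $(N/K)Q(z)-\ell$ pennies remain after $z$. Every match that player 1 wins thus satisfies
$$Q(z)\le LK/N.\tag{3}$$

Let $h$ be a history of $m$ rounds with positive probability and calls $y$. Let $\nu(h)$ be the probability of winning from $h$. There are $N\mu(y)$ valid continuations of the calls. For each of them, the remaining factors of $R$ sum to at most one over the opponent's choices. By (3),
$$P(h)\nu(h)\le LK\,\mu(y)R(h).\tag{4}$$

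*The inverter.* Given $y$, build $m$ rounds as follows. In round $i$, set $a_i=y_i$ and draw $t_i$ from $P(\cdot\mid h_{i-1},a_i)$, giving up if $q_{a_i}(h_{i-1})=0$. Then simulate the last $n$ rounds of $(\sigma,\tau)$ and output their calls.

Each conditional distribution has at most two points and is computed by Bayes' rule. The procedure is therefore a polynomial-size circuit, up to a sampling error of $2^{-n}$.

For $y\sim\mu$, it reaches a history $h$ with calls $y$ with probability $\mu(y)R(h)$. It then finds a preimage with probability at least $\nu(h)$. By (4) and Jensen's inequality, its success probability is at least
$$\frac1{LK}\sum_hP(h)\nu(h)^2\ \ge\ \frac{u(\sigma,\tau)^2}{LK}\ \ge\ \frac{g(\sigma)^2}{LK}.$$
Since $LK$ is polynomial and $f$ is one-way, $g(\sigma)$ is negligible. ∎

### Proofs of Theorems 11 and 12

We use two known results.

**Fact A** (Impagliazzo and Luby 1989, in its infinitely-often form for circuits). Suppose infinitely-often one-way functions do not exist. For every polynomial-time $F$ and polynomial $q$, there are polynomial-size randomized circuits $I$ with the following property. For all large $\ell$ and uniform $X\in\{0,1\}^\ell$, the pairs $(X,F(X))$ and $(I(F(X)),F(X))$ have total variation distance at most $1/q(\ell)$.

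**Fact B** (Stockmeyer 1983). The number of inputs accepted by a circuit can be approximated within a factor $1+\eta$ in deterministic time polynomial in the circuit size and $1/\eta$, given a $\Sigma_2^p$ oracle.

*Common setup.* Let $\Omega$ be efficient and $\epsilon$-sound, and let $\delta=1/p(n)\le1$. Let $H=\mathrm{poly}(n)$ be a power of two bounding the number of player 1's decisions in a match.

Round the outputs of $\Omega$ to dyadic rationals with error at most $\delta/(4H)$. By coupling, this changes the expected reward of the first match by at most $\delta/4$. The action at $s$ in that match is now a polynomial-time function $a(r,s)$ of a uniform string $r$. This string supplies the initialization, the algorithm's coins and the draws of the actions.

Let $A(s)$ be the set of strings $r$ that reproduce all of her earlier actions in $s$. Define
$$\sigma(s)=\Pr[a(r,s)=1\mid r\in A(s)],$$
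arbitrarily if $A(s)$ is empty. By Kuhn's theorem, $\sigma$ is equivalent to the rounded algorithm's first match. Hence
$$g(\sigma)\ge u^*-\epsilon-\delta/4.\tag{5}$$

*Theorem 11, $1\Rightarrow2$.* Let $r'$ contain the coins of chance and of $\tau_0$, and let $j$ be uniform in $\{1,\dots,H\}$. Define $F(r,r',j)=(j,s_j)$. Here $s_j$ is her $j$-th decision state in the simulated match, or $\bot$ if there is none. Pad the input so that its length determines $n$.

Once her earlier actions are fixed to those in $s$, whether $s$ is reached depends only on $r'$. Conditioned on $s_j=s$, the string $r$ is therefore uniform in $A(s)$.

Apply Fact A with error $\eta=\delta/(4CH)$. On a state $s$, read its index $j$ from $s$, run $I(j,s)$, take the first component $\hat r$ of the result, and output $a(\hat r,s)$. Let $\beta(s)$ be the probability that this procedure outputs $1$. Total variation distance does not increase under a map, so
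$$\frac1H\sum_s\Pr\nolimits_{\sigma,\tau_0}[s]\,|\beta(s)-\sigma(s)|\le\eta.$$
Bounded influence gives, for every $\tau$,
$$\sum_s\Pr\nolimits_{\sigma,\tau}[s]\,|\beta(s)-\sigma(s)|\le\delta/4.\tag{6}$$

Draw $M$ independent coin strings for the procedure, and let $\hat\sigma(s)$ be its average output on them. There are $2^{\mathrm{poly}(n)}$ states. By Hoeffding's inequality and a union bound, for some $M=\mathrm{poly}(n)$ there is a choice of strings with
$$|\hat\sigma(s)-\beta(s)|\le\delta/(4H)\quad\text{for all }s.$$
Hardwire these strings and the circuit $I$. The result is a stateless polynomial-size algorithm that always outputs $\hat\sigma$.

Since $\sum_s\Pr_{\sigma,\tau}[s]\le H$, inequalities (1), (5) and (6) give $g(\hat\sigma)\ge u^*-\epsilon-3\delta/4$.

*Theorem 11, $2\Rightarrow3$.* Take $\epsilon=0$ and $p=2$.

*Theorem 11, $3\Rightarrow1$.* Let $f$ be any polynomial-time function. The family $G_n^f$ has bounded influence and an efficient sound algorithm. Statement 3 and Lemma 7 give snapshots with guarantee at least $1/2-1/n$ for all large $n$. The circuit in the proof of Corollary 5 then inverts $f$ with probability $\Omega(1/n)$ for all large $n$. So $f$ is not infinitely-often one-way. ∎

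*Theorem 12.* If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $\Sigma_2^p\subseteq\mathsf{P/poly}$. By Fact B, a polynomial-size circuit approximates both numbers
$$N_e(s)=|\{r\in A(s):a(r,s)=e\}|,\qquad e\in\{0,1\},$$
within a factor $1+\eta$ at every $s$, where $\eta=\delta/(6H)$.

Output $\hat\sigma(s)=\hat N_1/(\hat N_0+\hat N_1)$, or $1/2$ if both estimates vanish. At every state that $\sigma$ can reach, $A(s)$ is nonempty and
$$|\hat\sigma(s)-\sigma(s)|\le(1+\eta)^2-1\le3\eta.$$
By (1) and (5), $g(\hat\sigma)\ge u^*-\epsilon-3\delta/4$. ∎

### Proof of Theorem 14

A **hinted inverter** receives a point $y$, an $S$-bit advice string depending on $f$, a $b$-bit hint, and coins. It makes at most $q$ queries to $f$. It succeeds if one of them is $f^{-1}(y)$.

**Lemma 15.** Suppose that, for at least half of all permutations, the probability over uniform $y$ and the coins that some hint succeeds is at least $\alpha$. Then $\alpha\le6(S+2^b)q/N$.

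*Proof.* Put $\ell=S+1$. If $\ell q>N/2$, the bound exceeds one, so assume $\ell q\le N/2$.

Fix an advice string $A$, and let $\alpha_A(f)$ be the probability that some hint succeeds with this advice. Draw a uniform permutation $f$ and independent uniform points $y_1,\dots,y_\ell$, each with its own coins. The probability that all of them have a successful hint is $\mathbb E_f[\alpha_A(f)^\ell]$.

A *plan* assigns to each $i\le\ell$ either a hint or the word "skip". To execute it, go through the indices in order and run the inverter on each unskipped $y_i$ with its hint. Call $y_i$ *known* if a query in an earlier step returned it. Step $i$ is *good* if either

- it is skipped and $y_i$ is known, or
- it is not skipped, $y_i$ is not known, and the run succeeds.

If every $y_i$ has a successful hint, some plan has only good steps: skip each known point and use a successful hint for each other point.

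Now fix a plan and condition on everything seen before step $i$. The point $y_i$ is independent of the past, so a skipped step is good with probability at most $\ell q/N$. The permutation is uniform subject to the answers seen so far. Each new query therefore returns a not yet returned $y_i$ with probability at most $1/(N-\ell q)\le2/N$. An unskipped step is thus good with probability at most $2q/N$.

Multiplying over steps and summing over plans,
$$\mathbb E_f[\alpha_A(f)^\ell]\le\gamma^\ell,\qquad\gamma=(\ell+2^{b+1})q/N.$$
Summing over advice strings gives $\alpha^\ell/2\le2^S\gamma^\ell$. Hence $\alpha\le2\gamma\le6(S+2^b)q/N$. ∎

*Part 1.* Use the blueprint as advice and the register as the hint. Run the last $n$ rounds after the calls $y$, and query the resulting $x$. Inequality (2) holds for any $f$ and $K$. So whenever the algorithm is $(k,\epsilon)$-sound, some hint succeeds with probability at least $w^2/K$. The inverter makes at most $nT+1\le3nT$ queries, and Lemma 15 gives the claim.

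*Part 2.* Use the state from Lemma 7 as advice, with no hint. Feed the algorithm the calls $y$, sample the remaining calls from its outputs, and query the resulting $x$. This is a single pass with at most $2nT+1\le3nT$ queries. It succeeds with probability at least $w^2/K$ by Lemma 4. Apply Lemma 15 with $b=0$.

*Part 3.* At the start of each match, draw the first $b$ bits of $x$ uniformly and store them. At every move, query all $N/2^b$ strings with this prefix. Call according to the conditional distribution of the next bit of $(f(x),x)$, given the stored prefix and the calls so far. The word is uniform on the valid words, so Lemma 3 applies.

*Part 4.* We use Hellman's table. On every cycle of $f$ longer than $T$, mark points at gaps of at most $T$, using at most $2N/T$ marks in total. Store each mark together with the preceding mark.

To invert $y$, iterate $f$ from $y$ for $T$ steps. If $y$ recurs, its preimage has been found. Otherwise take the first mark encountered, counting $y$ itself, and jump to the preceding mark. At most $T$ further steps lead to $y$ and reveal its preimage.

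The algorithm makes its first $n$ calls uniformly. At each later move it recomputes $f^{-1}(y)$ and calls the appropriate bit. This is a fixed strategy, and it is an exact equilibrium by Lemma 3. ∎
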